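# A Sharp Threshold for Learning Latent Attributes from Partial Orders in Cognitive Diagnosis Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cognitive Diagnosis Models (CDMs) describe each subject by a profile of binary attributes, which may be linked by prerequisite relations. When the attributes are unknown, one can estimate the partial order among the latent classes and read the attributes off its shortest binary representation. This is correct when every permissible profile is among the classes, but with many attributes most profiles are never seen. This paper asks how many profiles must be sampled. For populations with a reflection symmetry, the answer is a sharp threshold given by the largest singular value of a small matrix. Below the threshold, the estimated number of attributes is essentially the logarithm of the sample size. Above it, the number of attributes and their hierarchy are recovered exactly. For $K$ independent attributes with mastery probability one half, the threshold is $(\sqrt5-1)^K$, where the estimate jumps from about $0.306K$ to $K$. Explicit bounds are given without the symmetry. The same method shows that the order among subjects with $n$ independent continuous traits jumps from bounded dimension to dimension $n$ at $(\pi/2)^n$ subjects.

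## 1 Introduction

Cognitive Diagnosis Models explain item responses through a vector of binary latent attributes, such as the skills that a student has mastered (Junker and Sijtsma, 2001; de la Torre, 2011). In hierarchical CDMs some attributes are prerequisites of others, and profiles that violate a prerequisite are excluded (Leighton et al., 2004; Templin and Bradshaw, 2014). The number of attributes and their hierarchy are usually supplied by experts.

Ma, Ouyang and Xu (2023) proposed to learn both from data. They fit a penalized latent class model and order the selected classes by comparing item parameters. They then seek the smallest number of binary digits with which this partial order can be represented, and interpret the digits as attributes. When all permissible profiles are selected, which is the case covered by their consistency theory, this step is justified by the representation theorem of Birkhoff (1937).

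With many attributes, however, only some of the profiles are available. Already in their analysis of PISA data, 10 classes are selected while the learned hierarchy permits 19. A set of $M$ classes might be represented with about $\log_2M$ digits that have nothing to do with the true attributes. It is therefore natural to ask *how many profiles must be sampled before their partial order reveals the attributes*.

In order theory, the length of the shortest binary representation is called the 2-dimension (Trotter, 1975), and it is NP-hard to compute (see Habib et al., 2004). Lewis (2020) bounded it for a uniformly random poset. Random subsets of the Boolean lattice have been studied since Rényi (1961). Falgas-Ravry et al. (2020) determined when they contain a given fixed poset, and Balogh and Krueger (2022) obtained a sharp threshold for their width. These results do not answer our question, because a fixed subposet certifies only boundedly many attributes. The continuous analogue is the random order of Winkler (1985), whose dimension Bollobás and Brightwell (1995) bounded when the number of coordinates grows. To our knowledge, the threshold at which the full dimension is attained has not been determined in either model.

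In this paper we locate this threshold for populations with a reflection symmetry, and bound it from both sides in general. The results have three features.

1. The transition is discontinuous. Below it, the shortest representation is asymptotically no longer than an arbitrary numbering of the classes.
2. Above it, the number of attributes and the hierarchy are recovered exactly.
3. Recovery can occur when an exponentially small fraction of the profiles has been sampled, and when almost every sampled class is comparable with no other.

Section 2 introduces the model and Section 3 states the main results. Section 4 evaluates the threshold for common hierarchies and for continuous traits. Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Model Setup

We write $[K]=\{1,\dots,K\}$, and $x\preceq y$ when $x$ is at most $y$ in every coordinate. Logarithms are natural unless a base is shown. An event holds *with high probability* if its probability tends to one.

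### 2.1 Hierarchical CDMs with Many Attributes

A *domain* consists of $k$ attributes with a fixed hierarchy, that is, a strict partial order of prerequisite relations $a\to a'$. Let $L\subseteq\{0,1\}^k$ be the set of profiles that respect it. This set contains the all-zero profile $\mathbf 0$ and the all-one profile $\mathbf 1$. Let $w$ be the largest number of attributes in a domain none of which is a prerequisite of another.

We consider $n$ such domains. There are then $K=kn$ attributes, the hierarchy $\mathcal E$ consists of the relations within domains, and the set of permissible profiles is $\mathcal A=L^n$. The population distribution is
$$
\Pi=\sum_{s=1}^S\omega_s\,\mu_s^{\otimes n},\tag{1}
$$
where the weights $\omega_s$ are positive and each $\mu_s$ is a strictly positive distribution on $L$. The index $s$ plays the role of a general ability, as in the higher-order model of de la Torre and Douglas (2004), and makes the domains dependent.

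We draw $N$ profiles $\alpha_1,\dots,\alpha_N$ independently from $\Pi$ and let $\hat{\mathcal A}$ be the set of distinct profiles obtained. These may be the profiles of $N$ subjects. They may also be the significant classes of a sparse population, in the sense of Gu and Xu (2019). Throughout, $L$, $\omega_s$ and $\mu_s$ are fixed, while
$$
n\to\infty,\qquad n^{-1}\log N\to c\in(0,\infty).
$$

### 2.2 Representations of the Latent Classes

Ma et al. (2023) order the classes through the indicator matrix $\Gamma$, which records whether a class attains the highest parameter of an item. If the item parameters are monotone and each attribute has an item that measures it alone, the columns of $\Gamma$ are ordered exactly as the profiles. We assume that this first stage makes no error. The input to the second stage is then the partial order on $\hat{\mathcal A}$, without the profiles themselves.

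**Definition 1.** A *representation* is a map $\Phi:\hat{\mathcal A}\to\mathbb R^d$ such that $x\preceq y$ if and only if $\Phi(x)\preceq\Phi(y)$. It is *binary* if its values lie in $\{0,1\}^d$. We let $\hat K$ be the smallest $d$ for a binary representation, and $\hat W$ the smallest $d$ for any representation. The hierarchy of a binary representation is
$$
\mathcal E(\Phi)=\{t\to t':\ t\ne t',\ \Phi_{t'}\le\Phi_t\text{ on }\hat{\mathcal A}\}.
$$

The quantities $\hat K$ and $\mathcal E(\Phi)$ are the targets of Section 4.2 of Ma et al. (2023). The quantity $\hat W$ is the order dimension of Dushnik and Miller (1941). It counts the ordered traits needed to explain the classes, and so measures how far they are from the unidimensional structure discussed by von Davier and Haberman (2014).

The true profiles show that $\hat K\le K$. By the theorem of Dilworth (1950), the attributes can be split into $wn$ chains. Counting the mastered attributes in each chain shows that $\hat W\le wn$.

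## 3 Main Results

### 3.1 Motivation and Critical Rates

Join two sampled classes when they are comparable. If this *comparability graph* has no long paths, the classes can be arranged in a shallow forest and coded by their positions in it. The attributes can therefore be revealed only when long paths exist.

The expected number of paths is governed by a singular value. Let $\sigma(\mu,\mu')$ be the largest singular value of the matrix
$$
A(x,y)=\sqrt{\mu(x)\mu'(y)}\;\mathbb I(x\preceq y),\qquad x,y\in L,\tag{2}
$$
and set
$$
\sigma=\max_{s,s'}\sigma(\mu_s,\mu_{s'}),\qquad c_-=\log(1/\sigma).
$$

In the other direction, let $\nu$ be a distribution on $\{(x,y)\in L^2:x\preceq y\}$, with marginals $\nu_1,\nu_2$ and mutual information $I(\nu)$. Write KL for the Kullback–Leibler divergence. About $Ne^{-n\mathrm{KL}(\nu_1\|\mu_s)}$ subjects of group $s$ look like draws from $\nu_1^{\otimes n}$, and similarly for $\nu_2$. A pair of subjects of these two kinds looks like a draw from $\nu^{\otimes n}$ with probability about $e^{-nI(\nu)}$. Both kinds therefore have many neighbors, for a suitable $\nu$, once $c$ exceeds
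$$
c_+=\min_{s,s',\nu}\Big[I(\nu)+\max\big\{\mathrm{KL}(\nu_1\|\mu_s),\ \mathrm{KL}(\nu_2\|\mu_{s'})\big\}\Big].
$$
Our main finding is that this sparse graph on atypical subjects already forces every attribute to have a digit of its own.

### 3.2 Theoretical Properties

**Theorem 1 (below the threshold).** *If $c<c_-$, there is a constant $C$ such that, with high probability,*
$$
\log_2N-1\le\hat K\le\log_2N+C\log n\qquad\text{and}\qquad\hat W\le C.
$$
*Moreover, $c_-<k\log2$. Hence the limit $c/(k\log 2)$ of $\hat K/K$ stays bounded away from one as $c\uparrow c_-$.*

**Theorem 2 (above the threshold).** *If $c>c_+$, the following hold with high probability.*

*(a) $\hat K=K$.*

*(b) Every binary representation with $\hat K$ digits satisfies $\mathcal E(\Phi)\subseteq\mathcal E$ after a relabeling of its digits. Equality holds for those with the largest number of prerequisite relations.*

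*(c) $\hat W=wn-O(n^{5/6})$.*

Parts (a) and (b) give a consistent rule that uses only the partial order: minimize the number of attributes, and then maximize the number of prerequisite relations. The rule requires no knowledge of the domains or of $\Pi$.

The two critical rates agree under the following condition.

**Assumption 1 (reflection symmetry).** There is an order-reversing involution $\iota$ of $L$, and a pair $(s,s')$ attaining $\sigma$, such that $\mu_{s'}=\mu_s\circ\iota$.

**Theorem 3 (sharpness).** *Let $(s,s')$ attain $\sigma$, and let $p,q$ be a pair of nonnegative unit left and right singular vectors of (2) for $\sigma$. Then*
$$
c_-\le c_+\le c_-+\tfrac12\big|\mathrm{KL}(p^2\|\mu_s)-\mathrm{KL}(q^2\|\mu_{s'})\big|.
$$
*Under Assumption 1, $c_-=c_+=\log(1/\sigma)$.*

Under Assumption 1, the threshold sample size is thus $\sigma^{-n}$ up to subexponential factors, and both $\hat K/K$ and $\hat W/n$ jump there.

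**Remark 1.** The upper bounds in Theorem 1 also hold for every subset of $\hat{\mathcal A}$, so discarding classes does not help. The theorem concerns what the partial order can certify. It does not restrict methods that also use the item parameters under a specific item model.

## 4 Examples

### 4.1 Attribute Hierarchies

We use the standard fact that the $g\times g$ triangular matrix of ones has largest singular value $1/\{2\sin(\pi/(4g+2))\}$.

**Example 1 (no hierarchy).** Let the profiles be uniform on $\{0,1\}^K$. Then $2\sigma$ is the golden ratio, and the threshold is
$$
N=(\sqrt5-1)^K\approx1.236^K.
$$
At this point $\hat K$ jumps from $K\log_2(\sqrt5-1)\approx0.306K$ to exactly $K$.

A typical profile is comparable with a fraction $2^{-K/2+o(K)}$ of all profiles. Hence, for $\log(\sqrt5-1)<c<\log\sqrt2$, almost every sampled class is comparable with no other. In this range the order determines the number of attributes, although it cannot determine the profiles of most classes.

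**Example 2 (two ability groups).** Let $k=1$, and let two groups master each attribute with probabilities $\rho<1/2$ and $1-\rho$. The four matrices (2) have the same determinant. The one with the weaker group first and the stronger group second has the largest Frobenius norm, and therefore attains $\sigma$. Assumption 1 holds, and
$$
\sigma=\tfrac12\Big\{1-\rho+\sqrt{(1-\rho)(1+3\rho)}\Big\}.
$$
This tends to one as $\rho\to0$, so a strong general ability makes the attributes easier to count.

**Example 3 (common hierarchies).** Let $\Pi$ be uniform on $\mathcal A$. For a linear hierarchy in each domain,
$$
1/\sigma=2(k+1)\sin\frac{\pi}{4k+6}<\frac\pi2 .
$$
The following table gives numerical values for $k=4$, using the hierarchies in Figure 1 of Ma et al. (2023). Seeing every profile requires at least $|L|^n$ draws, while the threshold is the $n$th power of the last column.

| Hierarchy | Profiles per domain | Assumption 1 | Threshold per domain |
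|---|---|---|---|
| None | 16 | yes | 2.33 |
| Linear | 5 | yes | 1.42 |
| Convergent | 6 | yes | 1.51 |
| Divergent | 7 | no | between 1.60 and 1.71 |
| Unstructured | 9 | no | between 1.78 and 1.99 |

### 4.2 Continuous Traits

Suppose that each subject has $n$ independent traits with continuous distributions. As far as the order is concerned, the subjects are uniform points of $[0,1]^n$, which is the model of Winkler (1985). Define $\hat W$ as before.

**Theorem 4 (continuous traits).** *If $c<\log(\pi/2)$, then $\hat W$ is bounded by a constant with high probability. If $c>\log(\pi/2)$, then $\hat W=n$ with high probability.*

The first statement can also be obtained by combining a count of paths with the theorem of Joret et al. (2016), which bounds dimension in terms of height and tree-width. The contribution of Theorem 4 is the second statement: the full dimension appears at the very rate at which this path count ceases to apply.

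## 5 Discussion

Recovering attributes from the order among latent classes needs far fewer classes than a complete list of profiles. When there are too few, however, the shortest representation reflects the number of classes and not the number of attributes. A value of $\hat K$ close to $\log_2|\hat{\mathcal A}|$ should therefore be interpreted with caution.

Several questions remain open. Without Assumption 1, we do not know how $\hat K$ behaves between $c_-$ and $c_+$. Our thresholds are exponential rates, and the subexponential factors may matter for moderate $K$. The results also concern the exact minimum for an order observed without error. They do not show that the layer-by-layer algorithm of Ma et al. (2023) attains this minimum when profiles are missing. An efficient algorithm that works down to the threshold and tolerates errors in the order would be of interest.

---

# Supplementary Material

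Section S1 proves Theorem 1. Section S2 shows how a representation of the sample extends to profiles that were not sampled. Sections S3 and S4 prove the remaining theorems. Asymptotic inequalities are asserted for all sufficiently large $n$.

## S1 Proof for Theorem 1

We first give a deterministic coding result. It builds on the familiar idea of coding a vertex of a tree by its path from the root.

**Lemma 1.** *Suppose that a poset has $M\ge4$ elements and that its comparability graph has no path with $\ell$ edges. Then it has a binary representation with $\log_2M+O(\ell^2\log\log M)$ digits, and a real representation with $2\ell^2+2$ coordinates.*

*Proof.* **Step 1: low and high elements.** Call $x$ *low* if at most $\ell$ elements satisfy $z\preceq x$, and *high* otherwise. Elements below a low element are low, and elements above a high element are high.

A high element has fewer than $\ell$ elements strictly above it. Otherwise transitivity would give a complete bipartite graph with $\ell$ vertices on each side, which contains a path with $\ell$ edges.

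Put $\mathrm{cl}(x)=\{z:z\preceq x\}$ for low $x$, and $\mathrm{cl}(x)=\{z:z\succeq x\}$ for high $x$. Then $|\mathrm{cl}(x)|\le\ell$, and $\mathrm{cl}(z)\subsetneq\mathrm{cl}(x)$ whenever $z\in\mathrm{cl}(x)\setminus\{x\}$.

**Step 2: a shallow forest.** We construct a rooted forest on the elements, of depth at most $\ell^2$, with the following property.

> (F) If $x\prec y$, then either $x$ is low and an ancestor of $y$, or $y$ is high and an ancestor of $x$.

Start from a depth-first search forest of the comparability graph. It has at most $\ell$ levels, and every edge of the graph joins a vertex to one of its descendants. Let $\tau(z)$ be the smallest level of an element $x$ with $z\in\mathrm{cl}(x)$. In particular, $\tau(z)$ is at most the level of $z$. List the elements by increasing $\tau$, breaking ties by increasing $|\mathrm{cl}(\cdot)|$. Every element of $\mathrm{cl}(z)\setminus\{z\}$ then precedes $z$.

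Build a new forest recursively. In each connected component of the graph, take the earliest element as the root, delete it, and repeat on the remaining components. Of two comparable elements, the earlier becomes an ancestor of the later.

To verify (F), let $x\prec y$. If $y$ is low, then $x$ is low and earlier. If $x$ is high, then $y$ is high and earlier. Otherwise $x$ is low and $y$ is high, and either order satisfies (F).

To bound the depth, suppose that $\tau(z)=i$. The element $z$ and its new descendants form a connected set of elements of level at least $i$. This set lies in the search subtree of a single element $x$ of level $i$, and no other element of level $i$ is comparable with any of its members. Its members with $\tau=i$ therefore lie in $\mathrm{cl}(x)$. Thus each value of $\tau$ occurs at most $\ell$ times on a path from a root.

From now on we use only the new forest.

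**Step 3: addresses.** Let $m(x)$ be the size of the subtree rooted at $x$. Add an artificial root above the forest, and give it the value $m=M$. By Kraft's inequality, the children $x$ of a vertex $z$ can be given distinct binary words of lengths $\lceil\log_2(m(z)/m(x))\rceil$.

Prefix each word with a header of fixed length $O(\log\log M)$. The header records the length of the word and its number of ones, followed by the bitwise complement of this record. Call the result the *block* of $x$.

For distinct siblings $x,x'$, some position carries a one in the block of $x$ and a zero in the block of $x'$. If the headers differ, this follows from the complementation. If they agree, it follows because the words are distinct and have the same length and the same number of ones.

The *address* of $x$ is the concatenation of the blocks along its path from the root. The logarithms telescope, so its length is at most $\log_2M+O(\ell^2\log\log M)$. Pad the addresses to a common length, with zeros for low elements and ones for high elements. By (F), the padded address is order preserving. If neither of two elements is an ancestor of the other, their padded addresses are incomparable.

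**Step 4: ancestors and descendants.** For each depth $i$, append the two order-preserving digits
$$
U_i(z)=\mathbb I(z\succeq\text{some element of depth }i),\qquad V_i(z)=1-\mathbb I(z\preceq\text{some element of depth }i).
$$
Suppose that $x\not\preceq y$. If $x$ has depth $i$ and is an ancestor of $y$, then no other element of depth $i$ is comparable with $y$, so $U_i(x)>U_i(y)$. If $y$ has depth $i$ and is an ancestor of $x$, then likewise $V_i(x)>V_i(y)$. This completes the binary representation.

For the real representation, replace the address by two coordinates. Assign a closed interval to each element so that the children of an element receive disjoint subintervals of its interval, and the roots receive disjoint intervals. The first coordinate is the left endpoint for a low element and the right endpoint for a high element. The second coordinate is defined in the same way after reflecting all intervals about zero. This pair has the two properties stated at the end of Step 3. ∎

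*Proof of Theorem 1.* Define the operator $Zg(x)=\int\mathbb I(x\preceq y)g(y)\,d\Pi(y)$ on square-integrable functions under $\Pi$. Singular values multiply under tensor products, so
$$
|\langle f,Zg\rangle|\le\sigma^n\sum_{s,s'}\omega_s\omega_{s'}\|f\|_{\mu_s^{\otimes n}}\|g\|_{\mu_{s'}^{\otimes n}}\le\sigma^n\|f\|_\Pi\|g\|_\Pi .
$$
The expected number of paths with $\ell$ edges in the comparability graph of $\hat{\mathcal A}$ is therefore at most
$$
N^{\ell+1}\langle1,(Z+Z^*)^\ell1\rangle\le N(2N\sigma^n)^\ell.\tag{3}
$$
This tends to zero for any fixed $\ell>c/(c_--c)$. Lemma 1 now gives the upper bounds.

Taking $f=g$ to be the indicator of one profile shows that every profile has probability at most $\sigma^n$. A given draw is thus repeated with probability at most $N\sigma^n\to0$. By Markov's inequality, $|\hat{\mathcal A}|\ge N/2$ with high probability. Representations are injective, so $\hat K\ge\log_2N-1$.

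Finally, take $\mu=\mu'=\mu_1$ in (2). Some diagonal entry is at least $2^{-k}$. Its row or its column contains another positive entry, because $\mathbf 0,\mathbf 1\in L$. Hence $\sigma>2^{-k}$. ∎

## S2 Extending a Representation Beyond the Sample

In this section $L$ is any fixed finite poset, and $\alpha_1,\dots,\alpha_N\in L^n$ are drawn from (1). We refer to the indices $i\in[N]$ as subjects. The symbol $x\lhd y$ has one of two meanings: either $x\preceq y$, or $x$ is strictly below $y$ in every domain. The first is used for Theorem 2 and the second for Theorem 4.

Fix a constant $k$. A map $\Phi:[N]\to\{0,\dots,h\}^d$, with $d\le kn$ and $h\le N$, is *admissible* if
$$
\alpha_i\lhd\alpha_j\ \Rightarrow\ \Phi(i)\preceq\Phi(j),\qquad\quad\alpha_i\not\preceq\alpha_j\ \Rightarrow\ \Phi(i)\not\preceq\Phi(j).
$$
A real representation can be given such integer values by replacing each coordinate with its ranks.

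Given maps $F,G:L^n\to\{0,\dots,h\}^d$, we call a pair $(x,y)$

- an *error of the first kind* if $x\lhd y$ and $F(x)\not\preceq G(y)$;
- an *error of the second kind* if $x\not\preceq y$ and $F(x)\preceq G(y)$;
- *safe* if no pair that differs from it in at most $n^{3/4}$ domains is an error.

**Lemma 2.** *Let $\nu$ be a distribution on $L\times L$ such that, for some $s,s'$,*
$$
c>I(\nu)+\max\{\mathrm{KL}(\nu_1\|\mu_s),\mathrm{KL}(\nu_2\|\mu_{s'})\}.
$$
*With high probability, the sample has the following property. For every admissible $\Phi$ there are order-preserving maps $F,G:L^n\to\{0,\dots,h\}^d$ such that*

*(i) a pair $(X,Y)\sim\nu^{\otimes n}$ is safe with probability at least $1-e^{-\sqrt n}$;*

*(ii) if $\Phi_{t'}\le\Phi_t$ on $[N]$, then $F_{t'}\le F_t$ on $L^n$.*

The proof describes $F$ and $G$ by a small subsample and takes a union bound over the descriptions. This device comes from graph containers, sample compression and property testing (Kleitman and Winston, 1982; Littlestone and Warmuth, 1986; Goldreich et al., 1998).

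*Proof.* Let $H,H_1,H_2$ be the entropies of $\nu,\nu_1,\nu_2$, so that $I=I(\nu)=H_1+H_2-H$. Let $D_1,D_2$ be the two divergences. Choose $\epsilon>0$ with $c>I+\max(D_1,D_2)+6\epsilon$, and set
$$
\theta=e^{-\epsilon n},\qquad m=\lceil e^{n(I+6\epsilon)}\rceil,\qquad m_1=\lceil e^{n(I+4\epsilon)}\rceil,\qquad m_2=\lceil e^{n(I+2\epsilon)}\rceil .
$$

**Step 1: typical pairs.** Let $T$ be the set of pairs $(x,y)$ whose empirical distribution over the $n$ domains is within $n^{-1/5}$ of $\nu$ in every entry. Let $T_1,T_2$ be its projections, with uniform distributions $P_1,P_2$.

There are polynomially many types, and each type class or conditional type class has size $e^{n\times\text{entropy}}$ up to a polynomial factor (Csiszár and Körner, 2011, Chapter 2). By continuity of entropy, the following estimates hold uniformly.

- For $j=1,2$, we have $|T_j|=e^{nH_j+o(n)}$, and $\Pi(x)\ge e^{-n(H_j+D_j)-o(n)}$ on $T_j$.
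- On $T$, we have $\nu^{\otimes n}(x,y)\le e^{-nH+o(n)}$.
- There is a number $\Delta=e^{-nI+o(n)}$ such that $P_1\{x:(x,y)\in T\}\le\Delta$ for every $y$, and $P_2\{y:(x,y)\in T\}\le\Delta$ for every $x$.

In the first half of the sample, accept a subject with profile $x\in T_1$ with probability $\min_{T_1}\Pi/\Pi(x)$, and reject all other subjects. Each subject is accepted with probability at least $e^{-nD_1-o(n)}$, and accepted profiles are uniform on $T_1$. With high probability this yields $m$ *lower subjects* with independent profiles from $P_1$. Independently, the second half yields $m$ *upper subjects* with profiles from $P_2$.

**Step 2: large sets contain many sampled pairs.** Call $B\subseteq T$ *large* if $(P_1\times P_2)(B)\ge\theta\Delta$. For a fixed large $B$, we claim that the following holds with probability at least $1-2e^{-\theta m/32}$:
$$
\text{at least }\theta m/4\text{ lower subjects }i\text{ have an upper subject }j\text{ with }(\alpha_i,\alpha_j)\in B.\tag{4}
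$$

Reveal the upper profiles one at a time. Let $R$ be the set of $x\in T_1$ that form a pair in $B$ with a revealed profile. As long as $P_1(R)<\theta/2$, the pairs of $B$ with $x\notin R$ have measure at least $\theta\Delta/2$. The next increment of $P_1(R)$ then has conditional mean at least $\theta\Delta/2$ and is at most $\Delta$. It is therefore at least $\theta\Delta/4$ with conditional probability at least $\theta/4$.

After $2/\Delta$ such increments we have $P_1(R)\ge\theta/2$. Since $2/\Delta\le\theta m/8$, the Chernoff bound for a $\mathrm{Binomial}(m,\theta/4)$ variable shows that this fails to happen with probability at most $e^{-\theta m/32}$. Given $P_1(R)\ge\theta/2$, fewer than $\theta m/4$ lower profiles fall in $R$ with probability at most $e^{-\theta m/16}$. This proves the claim.

**Step 3: descriptions.** A *description* consists of $d$, $h$, a list of $m_1$ pairs $(x_l,z_l)\in L^n\times\{0,\dots,h\}^d$, and a list of $m_2$ profiles $y_l\in L^n$. It defines
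$$
G_t(y)=\max\{z_{l,t}:x_l\lhd y\},\qquad F_t(x)=\min\{G_t(y_l):x\lhd y_l\},\tag{5}
$$
where an empty maximum is $0$ and an empty minimum is $h$. Both maps are order preserving.

Since $\log N=O(n)$, there are $\exp\{O(n^2m_1)\}$ descriptions, and $n^2m_1=o(\theta m)$. For a description, let $B_1$ and $B_2$ be its sets of errors of the two kinds within $T$. By a union bound, with high probability (4) holds with $B=B_2$ for every description whose set $B_2$ is large. Fix a sample with this property.

**Step 4: choosing a description.** Let $\Phi$ be admissible. Draw $m_1$ lower subjects $i_l$ uniformly with replacement, and put $(x_l,z_l)=(\alpha_{i_l},\Phi(i_l))$. Independently draw $y_1,\dots,y_{m_2}$ from $P_2$. Property (ii) is immediate from (5). Admissibility gives
$$
G(\alpha_j)\preceq\Phi(j)\quad\text{for every subject }j.\tag{6}
$$

Call a lower subject $i$ *bad* if $\Phi(i)\not\preceq F(\alpha_i)$. This requires $\alpha_i\lhd y_l$ and $\Phi_t(i)>G_t(y_l)$ for some $t$ and $l$. In that case $i$ is the unique maximizer of $\Phi_t$ among those of $i,i_1,\dots,i_{m_1}$ whose profiles are $\lhd\,y_l$. If $i$ is a uniform lower subject, these $m_1+1$ draws are exchangeable. The expected fraction of bad subjects is therefore at most $dm_2/m_1$.

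Similarly, suppose that $(x,y)$ is an error of the first kind. Then, for some $t$, the profile $y$ is the unique minimizer of $G_t$ among those $y'$ in the list $y,y_1,\dots,y_{m_2}$ with $x\lhd y'$. The map $G$ does not depend on the $y_l$, so exchangeability gives $\mathbb E(P_1\times P_2)(B_1)\le d/m_2$.

By Markov's inequality, some description has a fraction of bad subjects at most $3dm_2/m_1<\theta/4$, and also has $(P_1\times P_2)(B_1)\le3d/m_2<\theta\Delta$. Its set $B_2$ is not large either. Otherwise (4) would give $(\alpha_i,\alpha_j)\in B_2$ with $i$ not bad, and (6) would yield
$$
\Phi(i)\preceq F(\alpha_i)\preceq G(\alpha_j)\preceq\Phi(j),
$$
although $\alpha_i\not\preceq\alpha_j$. Hence $T$ contains at most $2\theta\Delta|T_1||T_2|=e^{n(H-\epsilon)+o(n)}$ errors.

**Step 5: safety.** By Hoeffding's inequality, the empirical distribution of $(X,Y)$ is within $n^{-1/5}/2$ of $\nu$ in every entry, except with probability at most $2|L|^2e^{-n^{3/5}/2}$. On this event, every modification of $(X,Y)$ in at most $n^{3/4}$ domains lies in $T$.

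Each error is such a modification of at most $e^{o(n)}$ pairs, and each pair in $T$ has probability at most $e^{-nH+o(n)}$. Thus $(X,Y)$ is unsafe with probability at most
$$
2|L|^2e^{-n^{3/5}/2}+e^{-\epsilon n+o(n)}\le e^{-\sqrt n}.\qquad∎
$$

## S3 Proof for Theorem 2

Since $c>c_+$, continuity allows us to choose $\nu$ as in Lemma 2 with support exactly $\{(x,y)\in L\times L:x\preceq y\}$. Let $\kappa>0$ be its smallest positive mass. Take $\lhd$ to be $\preceq$, and fix a sample with the property in Lemma 2.

Let $\Phi$ be any representation with $d\le K$ coordinates, and let $F,G$ be the resulting maps. If $\Phi$ is binary we take $h=1$, so that $F$ and $G$ are binary. All probabilities below refer to $(X,Y)\sim\nu^{\otimes n}$, and all estimates are uniform in $\Phi$.

For an attribute $a\in[K]$, we modify the domain containing $a$ as follows.

- The profile $X[a]$ is $X$ with this domain replaced by the smallest element of $L$ that has $a$.
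- The profile $Y[a]$ is $Y$ with this domain replaced by the largest element of $L$ that lacks $a$.

Then $a$ is the only attribute that $X[a]$ has and $Y[a]$ lacks. Define
$$
E_{t,a}=\{F_t(X[a])>G_t(Y[a])\},\qquad p_{t,a}=\mathbb P(E_{t,a}).
$$
The event $E_{t,a}$ does not depend on the values of $(X,Y)$ in the domain of $a$. We say that coordinate $t$ *owns* $a$ if $p_{t,a}\ge1-n^{-3}$. We call a domain *open* if $(X,Y)$ equals $(\mathbf 0,\mathbf 1)$ there.

**Step 1: each coordinate serves boundedly many attributes on average.** Suppose that $(X,Y)$ is safe and that
$$
X[a]\preceq Y[a'],\qquad X[a']\preceq Y[a].\tag{7}
$$
Then $E_{t,a}$ and $E_{t,a'}$ cannot both occur, since that would give
$$
F_t(X[a])>G_t(Y[a])\ge F_t(X[a'])>G_t(Y[a'])\ge F_t(X[a]).\tag{8}
$$
This is the argument of Dushnik and Miller (1941) for their standard example, applied here to profiles that need not be in the sample.

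Condition (7) holds whenever $a$ and $a'$ lie in different open domains. For a safe pair, therefore, $E_{t,a}$ occurs for at most $k$ attributes in open domains. The domain of $a$ is open with probability at least $\kappa$, independently of $E_{t,a}$. Taking expectations gives $\kappa\sum_ap_{t,a}\le k+Ke^{-\sqrt n}$, and so
$$
\sum_{a}p_{t,a}\le2k/\kappa\qquad\text{for every }t.\tag{9}
$$

**Step 2: an attribute without an owner needs many coordinates.** We show that
$$
\sum_tp_{t,a}\ge n^{1/6}/2\qquad\text{if }a\text{ has no owner}.\tag{10}
$$

The bounded differences inequality (McDiarmid, 1989), applied in both directions to the Hamming distance from a set $B$ in a product of $n$ probability spaces, gives
$$
\mathbb P(B)\,\mathbb P\{\mathrm{dist}(\cdot,B)\ge r\}\le e^{-r^2/n}.
$$
Apply it with $r=n^{0.55}$ to the complement of each $E_{t,a}$, which has probability at least $n^{-3}$. With probability $1-o(1)$, the pair $(X,Y)$ is safe and, for every $t$, it can be moved out of $E_{t,a}$ by changing a set $J_t$ of at most $n^{0.55}$ domains. We take $J_t=\emptyset$ when $E_{t,a}$ does not occur.

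Open all the domains in $\bigcup_tJ_t$, and call the resulting pair $(\tilde X,\tilde Y)$. Opening a domain can only decrease $F$ and increase $G$. Hence this pair lies outside every $E_{t,a}$, which means that $F(\tilde X[a])\preceq G(\tilde Y[a])$. Thus $(\tilde X[a],\tilde Y[a])$ is an error of the second kind.

If at most $n^{1/6}$ of the events $E_{t,a}$ occurred, this error would differ from $(X,Y)$ in at most $n^{1/6+0.55}+1\le n^{3/4}$ domains, contrary to safety. So more than $n^{1/6}$ of these events occur with probability $1-o(1)$, which proves (10).

**Step 3: proof of (c).** Let $U$ be the set of attributes without an owner. By (9) and (10), $|U|=O(n^{5/6})$.

Fix $wn$ attributes none of which is a prerequisite of another. Two of them satisfy (7) automatically if they share a domain, and otherwise they satisfy it when both domains are open. In either case (7) has probability at least $\kappa^2$, so by (8) they cannot have a common owner. Hence $d\ge wn-|U|$. Together with $\hat W\le wn$, this proves (c).

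**Step 4: a binary owner is a copy of its attribute.** From now on $\Phi$ is binary. Suppose that $t$ owns $a$, that $E_{t,a}$ occurs, and that $(X,Y)$ is safe. Then $F_t(X[a])=1$ and $G_t(Y[a])=0$. Monotonicity and safety give the following implications.

- If $X_a=1$, then $X\succeq X[a]$, so $F_t(X)=1$.
- If $X_a=0$, then $X\preceq Y[a]$, so $F_t(X)\le G_t(Y[a])=0$.
- If $Y_a=0$, then $Y\preceq Y[a]$, so $G_t(Y)=0$.
- If $Y_a=1$, then $X[a]\preceq Y$, so $G_t(Y)\ge F_t(X[a])=1$.

Therefore
$$
\mathbb P\{F_t(X)\ne X_a\}+\mathbb P\{G_t(Y)\ne Y_a\}=O(n^{-3}).\tag{11}
$$

Now let $a'\ne a$. The laws of $X[a']$ and $Y[a']$ are those of $X$ and $Y$ conditioned on events of probability at least $\kappa$. By (11), with probability $1-O(n^{-3})$,
$$
F_t(X[a'])=X[a']_a\le Y[a']_a=G_t(Y[a']).
$$
Thus $p_{t,a'}=O(n^{-3})$ for every $a'\ne a$. In particular, $t$ owns no other attribute.

**Step 5: proof of (a).** By Step 4, at least $K-|U|$ digits are owners. Since $d\le K$, at most $|U|$ digits are not owners. Using (10) on the left, and (9) and Step 4 on the right, we obtain
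$$
|U|\,\frac{n^{1/6}}2\le\sum_{a\in U}\sum_tp_{t,a}\le|U|\,\frac{2k}{\kappa}+|U|\,K\,O(n^{-3}).
$$
This forces $U=\emptyset$. Hence $d=K$, and ownership is a bijection between digits and attributes.

**Step 6: proof of (b).** Relabel the digits so that digit $a$ owns attribute $a$. If $a\to a'$ belongs to $\mathcal E(\Phi)$, then $F_{a'}\le F_a$ by Lemma 2(ii). By (11),
$$
\mathbb P(X_{a'}=1,\ X_a=0)=O(n^{-3}).
$$
If $a\to a'$ were not in $\mathcal E$, this probability would be at least $\kappa^2$. Hence $\mathcal E(\Phi)\subseteq\mathcal E$.

The true profiles form a representation with $K$ digits whose hierarchy contains $\mathcal E$. The largest possible number of relations is therefore $|\mathcal E|$, and every representation attaining it has $\mathcal E(\Phi)=\mathcal E$. ∎

## S4 Proofs for Theorems 3 and 4

*Proof of Theorem 3.* If $c_+<c_-$, Theorems 1 and 2 would contradict each other for an intermediate value of $c$. Hence $c_-\le c_+$.

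For the upper bound we use the analogue of the measure of maximal entropy of Parry (1964),
$$
\nu(x,y)=p(x)A(x,y)q(y)/\sigma.
$$
Since $Aq=\sigma p$ and $A^\top p=\sigma q$, its marginals are $p^2$ and $q^2$. Put $D_1=\mathrm{KL}(p^2\|\mu_s)$ and $D_2=\mathrm{KL}(q^2\|\mu_{s'})$. Then
$$
I(\nu)=\sum_{x,y}\nu(x,y)\log\frac{\sqrt{\mu_s(x)\mu_{s'}(y)}}{\sigma\,p(x)q(y)}=\log\frac1\sigma-\frac{D_1+D_2}2.\tag{12}
$$
Adding $\max(D_1,D_2)$ gives the stated bound.

Under Assumption 1, the matrix
$$
A(x,\iota y)=\sqrt{\mu_s(x)\mu_s(y)}\;\mathbb I(x\preceq\iota y)
$$
is symmetric and nonnegative, so it has a nonnegative unit eigenvector $p$ with eigenvalue $\sigma$. We may then take $q=p\circ\iota$, which gives $D_1=D_2$. ∎

*Proof of Theorem 4.* The Volterra operator $g\mapsto\int_x^1g$ on square-integrable functions on $[0,1]$ has norm $2/\pi$. Hence (3) holds with $\sigma=2/\pi$, and Lemma 1 proves the first statement.

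For the second statement, divide $[0,1]$ into $g$ equal cells. Take $L=[g]$ with the uniform distribution, and let $\alpha_i\in L^n$ record the cells of subject $i$. Let $\lhd$ mean strict inequality in every coordinate. Any representation of the subjects with $d\le n$ coordinates becomes admissible after taking ranks.

Consider the matrix $A(x,y)=g^{-1}\mathbb I(y\ge x+3)$. Its nonzero part is triangular of size $g-3$, so its largest singular value $\sigma_g$ satisfies
$$
1/\sigma_g=2g\sin\frac{\pi}{4g-10}\longrightarrow\frac\pi2\qquad(g\to\infty).
$$
Fix $g$ with $\log(1/\sigma_g)<c$. The matrix $A(x,g+1-y)$ is symmetric. The calculation (12) therefore gives a distribution $\nu$, supported on $\{y\ge x+3\}$, with $I(\nu)+\max(D_1,D_2)=\log(1/\sigma_g)$.

By Lemma 2, with high probability every representation with $d\le n$ coordinates has maps $F,G$ and a safe pair $(X,Y)$ with $Y_b\ge X_b+3$ for all $b\in[n]$. Obtain $X[b]$ from $X$ by raising coordinate $b$ to $X_b+2$. Obtain $Y[b]$ from $Y$ by lowering coordinate $b$ to $X_b+1$. Then
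$$
X[b]\not\preceq Y[b],\qquad X[b]\lhd Y[b']\quad\text{for }b\ne b'.
$$
By safety, each $b$ has a coordinate $t(b)$ with $F_{t(b)}(X[b])>G_{t(b)}(Y[b])$. The chain of inequalities (8) shows that these coordinates are distinct. Hence $d\ge n$. The traits themselves form a representation with $n$ coordinates, so $\hat W=n$. ∎
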